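# Exact Minimax Rates for Learning Two-Layer ReLU Networks from Noiseless Data in Every Ambient and Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Although two-layer ReLU networks of bounded norm are well understood under label noise, their optimal learning rate from exact labels has remained unclear in high dimension. We determine this rate up to constant factors. When the inputs are a Lipschitz image in $\mathbb R^d$ of a $k$-dimensional cube, the minimax mean squared error from $n$ i.i.d. samples has order $\min\{d,n^{2/(k+2)}\}\,n^{-1-2/k}$, with constants depending only on $k$. The ambient dimension therefore changes the exponent, from $1+2/k$ to $1+4/(k(k+2))$. For arbitrary input distributions, the order is $1/n$ with Euclidean weights and $\min\{1,\log(2d)/n\}$ with the $\ell_1$ path norm, and we also obtain the optimal dependence on the confidence level. One estimator without tuning parameters attains all these rates: an average of minimum-norm interpolants of random subsamples. A single minimum-norm interpolant can lose a factor $\log n$. Our analysis of averaging holds for general function classes, where it gives optimistic rates for smooth convex losses with no logarithmic factors.

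## 1 Introduction

Two-layer ReLU networks with bounded weight norm, also called Barron functions, are a standard model for studying how neural networks avoid the curse of dimensionality (Barron, 1993; Bach, 2017). With noisy labels and fixed input dimension, their minimax rate is known up to logarithms (Parhi and Nowak, 2023). However, labels produced by a simulator or a teacher network are essentially exact, and much faster rates are then possible.

There are two main approaches to the noiseless problem. The first is uniform convergence, which applies in any dimension. E et al. (2020) bounded the mean squared error of minimum-norm interpolation by $O(\sqrt{\log d/n})$. The general theorem of Srebro et al. (2010) improves the dependence on $n$ to $\log^3 n/n$. These bounds have no matching lower bound and do not benefit from low-dimensional structure in the data.

The second approach is optimal recovery on a fixed domain. For the related Fourier-analytic Barron space on a $k$-dimensional cube, Voigtlaender (2022) placed the optimal squared error between $n^{-1-2/k}$ and $(\log^4 n/n)^{1+2/k}$, up to constants. He also asked whether random points are as good as optimal points for Barron spaces. Chen et al. (2023) related noiseless estimation to a dual approximation problem, and Li et al. (2026) bounded the error of minimum-norm networks in terms of the fill distance. These results do not give the optimal rate for low-dimensional data embedded in a high-dimensional space.

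In this study, we determine the minimax rate from i.i.d. samples jointly in the sample size and the ambient dimension, both with and without a bound on the intrinsic dimension.

**Remark.** Minimum-norm interpolation is optimal up to a constant when the target is chosen adversarially after the sample points (see Chen et al., 2023). We consider the statistical problem, in which the target is fixed before the sample is drawn. Theorem 5 shows that the two problems have different answers.

**Our Contributions.** Our contributions are twofold.

First, in Section 3 we prove two bounds for bagging (Breiman, 1996) over a general function class. One converts weighted $L^1$ error bounds into $L^2$ error bounds. The other is a deterministic leave-one-out inequality. For convex losses, it gives the excess risk bound of Srebro et al. (2010) without its logarithms.

Second, in Section 4 we apply these bounds to two-layer networks and prove matching lower bounds:

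| Inputs | Weights | Minimax mean squared error |
|---|---|---|
| Lipschitz image of $[0,1]^k$ in $\mathbb R^d$ | $\ell_2$ | $\min\{d,n^{2/(k+2)}\}\,n^{-1-2/k}$ |
| Arbitrary in the unit ball | $\ell_2$ | $1/n$ |
| Arbitrary in $[-1,1]^d$ | $\ell_1$ | $\min\{1,\log(2d)/n\}$ |

## 2 Problem Setting

### 2.1 Two-Layer Networks and the Barron Norm

Let $\sigma(t)=\max\{t,0\}$, and let $\|\cdot\|$ denote the Euclidean norm. We consider two choices of the input space $\mathcal X$ and the weight space $\Omega$.

- In the *Euclidean setting*, both are the unit ball of $\mathbb R^d$.
- In the *$\ell_1$ setting*, $\mathcal X=[-1,1]^d$ and $\Omega$ is the unit $\ell_1$ ball.

The Barron norm and its unit ball are
$$
\|f\|_{\mathcal B}=\inf\Big\{|\mu|(\Omega)\ \Big|\ f(x)=\int_\Omega\sigma(w^\top x)\,d\mu(w)\text{ on }\mathcal X\Big\},\qquad \mathcal B=\{f:\|f\|_{\mathcal B}\le1\},
$$
where $\mu$ ranges over finite signed measures. This norm corresponds to weight decay in the first setting and to the path norm in the second. Biases are represented by a constant input coordinate. Note that $\sup_x|f(x)|\le\|f\|_{\mathcal B}$.

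### 2.2 Noiseless Regression Problem

We observe $X_1,\dots,X_n$, drawn independently from a distribution $\rho$ on $\mathcal X$, with labels $Y_i=f_*(X_i)$. The error of a predictor $f$ and the minimax error over a family $\mathcal P$ of distributions are
$$
\mathcal R(f)=\|f-f_*\|_{L^2(\rho)}^2,\qquad 
\mathfrak M_n(\mathcal P)=\inf_{\tilde f}\ \sup_{\rho\in\mathcal P,\ f_*\in\mathcal B}\mathbb E\,\mathcal R(\tilde f).
$$
The infimum is over all estimators, including randomized ones.

### 2.3 Bagged Minimum-Norm Interpolation

For $A\subseteq[n]=\{1,\dots,n\}$, let $f_A$ minimize $\|f\|_{\mathcal B}$ subject to $f(X_i)=Y_i$ for all $i\in A$. A minimizer exists by weak-* compactness. Ties are broken by any measurable rule that depends only on the multiset $\{(X_i,Y_i)\}_{i\in A}$. The bagged estimator and its suffix average are
$$
\hat f_t=2^{-t}\sum_{A\subseteq[t]}f_A,\qquad 
\bar f_n=\frac1{\lceil n/2\rceil}\sum_{n/2<t\le n}\hat f_{t-1}. \tag{1}
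$$
Both have Barron norm at most $\|f_*\|_{\mathcal B}$. Neither requires knowledge of this norm or of $\rho$.

The suffix average is needed only for bounds with high probability. By convexity, the rates in expectation that we prove for $\hat f_n$ also hold for $\bar f_n$, up to constants.

**Computational Complexity.** Replacing the average in (1) by an average over $K$ independent random subsets adds at most $\|f_*\|_{\mathcal B}^2/K$ to the expected error, by the bias–variance decomposition. Polynomially many interpolations therefore suffice. We do not claim that an individual interpolant can be computed efficiently in high dimension.

## 3 Error Analysis of Bagging

In this section, the pairs $(X_i,Y_i)$ are i.i.d. and $\ell(u,y)\ge0$ is a loss function. The function $f_A$ is the output of any measurable base learner that depends only on the multiset $\{(X_i,Y_i)\}_{i\in A}$. The estimators are still defined by (1).

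**Assumption 1.** There are a uniformly bounded class $\mathcal F$ and a function $f_*\in\mathcal F$ such that, almost surely, every finite index set $A$ satisfies
$$
f_A\in\mathcal F,\qquad \sum_{i\in A}\ell(f_A(X_i),Y_i)\le\sum_{i\in A}\ell(f_*(X_i),Y_i).
$$

Empirical risk minimization over $\mathcal F$ satisfies this assumption for every $f_*\in\mathcal F$. In the noiseless problem with squared loss, minimum-norm interpolation satisfies it with $\mathcal F=\|f_*\|_{\mathcal B}\,\mathcal B$. As usual, suprema over $\mathcal F$ are assumed measurable. This holds for $\mathcal B$, which is separable in the uniform norm.

### 3.1 Error Analysis for a Fixed Input Distribution

Consider noiseless labels and the squared loss. Let $V_m$ be the set of $g\in\mathcal F-f_*$ that vanish at $X_1,\dots,X_m$. Define
$$
W_m=\sup_{a\ge0,\ \|a\|_{L^2(\rho)}\le1}\ \mathbb E\sup_{g\in V_m}\int a\,|g|\,d\rho .
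$$
This quantity is nonincreasing in $m$.

**Theorem 1.** *Under Assumption 1, with noiseless labels and the squared loss,*
$$
\mathbb E\,\mathcal R(\hat f_n)\le\mathbb E\,W_M^2,\qquad M\sim\mathrm{Binomial}(n,1/4).
$$

Moving the supremum over $a$ inside the expectation would give the expected $L^2$ error of the worst interpolant. For bagging, the weight can be fixed before the sample is drawn. One symmetrization step then suffices to control $W_m$.

### 3.2 Further Analysis for Convex Losses

We now allow arbitrary labels and write $\mathcal L(f)=\mathbb E_{X,Y}\,\ell(f(X),Y)$.

**Assumption 2.** For every $y$, the function $\ell(\cdot,y)$ is convex and $\sqrt{\ell(\cdot,y)}$ is $\lambda$-Lipschitz.

Square-root Lipschitz losses were studied by Zhou et al. (2023). The squared loss has $\lambda=1$. A nonnegative loss whose derivative is $H$-Lipschitz on $\mathbb R$ satisfies $(\ell')^2\le2H\ell$, so it has $\lambda=\sqrt{H/2}$.

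With independent uniform signs $\varepsilon_i$, define
$$
\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_if(x_i),\qquad
\tau_n=\sup_{x_1,\dots,x_n,\ \|a\|\le1}\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\varepsilon_ia_if(x_i).
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Then $\tau_n^2\le8n\mathfrak R_n^2$, and the following statements hold.*

*(a) Let $\hat f^{-i}$ be the bagged estimator of the sample with its $i$-th point removed. Almost surely,*
$$
\Big(\sum_{i=1}^n\ell(\hat f^{-i}(X_i),Y_i)\Big)^{1/2}\le\Big(\sum_{i=1}^n\ell(f_*(X_i),Y_i)\Big)^{1/2}+2\lambda\tau_n .
$$

*(b) We have $\sqrt{\mathbb E\,\mathcal L(\hat f_n)}\le\sqrt{\mathcal L(f_*)}+2\lambda\tau_{n+1}/\sqrt{n+1}$.*

*(c) If the loss of every $f\in\mathcal F$ is bounded by $b$, then with probability at least $1-\delta$,*
$$
\mathcal L(\bar f_n)\le\mathcal L(f_*)+8\sqrt{\mathcal L(f_*)\,r}+r,\qquad r=\frac{64\lambda^2\tau_n^2+24\,b\log(3/\delta)}{n}.
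$$

**Comparison to Previous Results.** For empirical risk minimization with an $H$-smooth loss, Srebro et al. (2010) proved a bound of the form (c) with $r=O(H\mathfrak R_n^2\log^3n+b\log(1/\delta)/n)$. They avoided the logarithms for convex problems with a strongly convex regularizer, using mirror descent. Theorem 2 gives $r=O(H\mathfrak R_n^2+b\log(1/\delta)/n)$ for every class. Unlike their uniform bound, it requires a convex loss and concerns a specific estimator.

In realizable binary classification, voting is known to remove the logarithm from the error of consistent learners (Hanneke, 2016; Larsen, 2023). The proof of Theorem 1 uses the product of the errors of two independent learners, as Aden-Ali et al. (2024) did for classification. Soloff et al. (2024) proved stability of bagging at a fixed test point by correlating predictions with inclusion indicators. Our proof of (a) starts similarly, but evaluates the effect of the $i$-th sample at $X_i$ itself, which is where $\tau_n$ enters. The passage from (a) to (c) adapts the suffix averaging argument of Aden-Ali et al. (2023).

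## 4 Main Results

We return to the estimator of Section 2.3. The following assumption says that the data have intrinsic dimension at most $k$.

**Assumption 3.** There are $k\ge1$ and $c_0>0$ such that every closed Euclidean ball with center in $\operatorname{supp}\rho$ and radius $s\le2$ has probability at least $c_0s^k$.

For an integer $k\ge1$, let $\mathcal P_{k,d}$ be the family of laws of $G(Z)$, where $Z$ is uniform on $[0,1]^k$ and $G$ is a 1-Lipschitz map into the unit ball of $\mathbb R^d$. Each such law satisfies Assumption 3 with $c_0=(2\sqrt k)^{-k}$. Indeed, every $z\in[0,1]^k$ belongs to a subcube of side $s/(2\sqrt k)$.

**Theorem 3.** *In the Euclidean setting and under Assumption 3,*
$$
\mathbb E\,\mathcal R(\hat f_n)\le C\,\|f_*\|_{\mathcal B}^2\,\frac{\min\{d,n^{2/(k+2)}\}}{n^{1+2/k}},
$$
*where $C$ depends only on $k$ and $c_0$. Moreover, for all integers $n,k\ge1$ and $d\ge2$,*
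$$
\mathfrak M_n(\mathcal P_{k,d})\asymp\frac{\min\{d,n^{2/(k+2)}\}}{n^{1+2/k}},
$$
*with constants depending only on $k$. The lower bound holds even if $\rho$ is known and $f_*$ is a single neuron.*

**Dependence on the Ambient Dimension.** The error grows linearly in $d$ until $d$ reaches $n^{2/(k+2)}$, and then stays at $n^{-1-4/(k(k+2))}$. For surfaces ($k=2$), the rate is $n^{-2}$ in bounded ambient dimension and $n^{-3/2}$ when $d\ge\sqrt n$. The reason is that a surface can bend in many orthogonal directions, so one hyperplane can cut off any subset of many small bumps.

For a flat cube, i.i.d. samples give the exponent $1+2/k$ with no logarithmic loss.

**Corollary 1.** *Let $\rho$ be the law of $(Z,1)/\sqrt{k+1}$, which corresponds to networks with biases and uniform inputs on $[0,1]^k$. In the Euclidean setting, $\mathfrak M_n(\{\rho\})\asymp n^{-1-2/k}$, with constants depending only on $k$.*

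Next we drop Assumption 3. Put $\kappa=1$ in the Euclidean setting and $\kappa=2\log(2d)$ in the $\ell_1$ setting.

**Theorem 4.** *For all $n$, $d$, $\rho$ and $f_*$,*
$$
\mathbb E\,\mathcal R(\hat f_n)\le\frac{16\kappa\|f_*\|_{\mathcal B}^2}{n+1},
$$
*and with probability at least $1-\delta$,*
$$
\mathcal R(\bar f_n)\le\|f_*\|_{\mathcal B}^2\,\frac{256\kappa+96\log(3/\delta)}{n}.
$$
*Conversely, there is an absolute constant $c>0$ with the following property. For every estimator and every $\delta\in(0,1/8]$, there are $\rho$ and $f_*\in\mathcal B$ for which, with probability greater than $\delta$, the error is at least $c\min\{1,(\kappa+\log(1/\delta))/n\}$.*

The error of our estimators never exceeds $4\|f_*\|_{\mathcal B}^2$, so the bounds match in $n$, $d$ and $\delta$ simultaneously.

The argument also covers deep networks. ReLU networks with $D$ layers of Frobenius norm at most one satisfy $\mathfrak R_n\le(\sqrt{2D\log2}+1)/\sqrt n$ on the unit ball (Golowich et al., 2018, Theorem 1). By Theorem 2, bagged interpolation learns this class with error $O(D/n)$, independently of width and dimension.

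Finally, the averaging step cannot be omitted.

**Theorem 5.** *In the Euclidean setting, for every sufficiently large $n$ there are $d\le n$, a distribution $\rho$ and a single neuron $f_*\in\mathcal B$ such that, with probability at least $1/6$, every minimum-norm interpolant $f$ of the full sample satisfies*
$$
\mathcal R(f)\ge\frac{\log n}{100\,n}.
$$

## 5 Conclusion

We determined the minimax error for learning norm-bounded two-layer ReLU networks from exact labels, uniformly in the ambient dimension. Low intrinsic dimension always improves on the rate $1/n$, but the improvement is polynomially smaller in high ambient dimension. Bagged minimum-norm interpolation adapts to all these regimes.

Several questions remain open. Theorem 3 is a bound in expectation, and we have not determined how its constants depend on $k$. For deep networks, we do not know the optimal dependence on depth or on intrinsic dimension. It would also be interesting to extend Theorem 2 to smooth nonconvex losses.

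# Appendix

## A Notation and Useful Propositions

We write $N(T,t)$ for the covering number of $T$ by Euclidean balls of radius $t$, and $(u)_+=\max\{u,0\}$. Constants $C$ may change from line to line.

**Proposition 1** (Ledoux and Talagrand, 1991; Haussler, 1995; Wainwright, 2019, Chapter 5).

1. *Symmetrization. For a class $\Phi$ with an integrable envelope,*
$$
\mathbb E\sup_{\phi\in\Phi}\Big(\int\phi\,d\rho-\frac1m\sum_{i=1}^m\phi(X_i)\Big)\le\frac2m\,\mathbb E\sup_{\phi\in\Phi}\sum_{i=1}^m\varepsilon_i\phi(X_i).
$$
2. *Contraction. For bounded $T\subset\mathbb R^m$ and 1-Lipschitz functions $\phi_i$, we have $\mathbb E\sup_{v\in T}\sum_i\varepsilon_i\phi_i(v_i)\le\mathbb E\sup_{v\in T}\sum_i\varepsilon_iv_i$.*
3. *Dudley's bound. If $0\in T$ and $\|v\|\le\Delta$ on $T$, then $\mathbb E\sup_{v\in T}|\sum_i\varepsilon_iv_i|\le C\int_0^\Delta\sqrt{\log N(T,t)}\,dt$, with $C$ absolute.*
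4. *Halfspaces. For every probability measure $Q$ and $t\in(0,1]$, the sets $E_w=\{x\in\mathbb R^d:w^\top x>0\}$ have a $t$-net of size at most $(C/t)^d$ for the distance $Q(E_w\triangle E_{w'})$, with $C$ absolute.*
5. *Ellipsoids. If $\alpha>1/2$ and the $i$-th semiaxis of an ellipsoid $T$ is at most $Ki^{-\alpha}$, then $\log N(T,t)\le C_\alpha(K/t)^{1/\alpha}$ for all $t>0$.*

**Proposition 2.** *Let $\xi_1,\dots,\xi_m\in[0,b]$ be adapted to a filtration, and let $\mu_t$ be the conditional mean of $\xi_t$ given the past. For fixed $\eta\in(0,1]$, each of the following holds with probability at least $1-\delta$:*
$$
\sum_t\xi_t\le(1+\eta)\sum_t\mu_t+\frac{b\log(1/\delta)}\eta,\qquad
\sum_t\mu_t\le(1+\eta)\sum_t\xi_t+\frac{2b\log(1/\delta)}\eta .
$$

*Proof.* By convexity, the conditional mean of $e^{s\xi_t/b}$ is at most $\exp((e^s-1)\mu_t/b)$ for every real $s$. Hence $\exp\big(\sum_t(s\xi_t-(e^s-1)\mu_t)/b\big)$ has mean at most one. Apply Markov's inequality with $s=\pm\eta$, and use $e^\eta-1\le\eta+\eta^2$ and $1-e^{-\eta}\ge\eta/(1+\eta)$. ∎

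## B Proof of Theorem 1

Put $g_A=f_A-f_*$. Let $A,A'$ be independent uniform subsets of $[n]$, independent of the data. Then
$$
\mathcal R(\hat f_n)=\mathbb E_{A,A'}\int g_Ag_{A'}\,d\rho .
$$
Fix $A,A'$, and let $\mathcal C$ be the $\sigma$-field generated by $(X_i)_{i\in A\cap A'}$. Given $\mathcal C$, the functions $g_A$ and $g_{A'}$ are independent. Define $q_A(x)=\mathbb E[|g_A(x)|\mid\mathcal C]$, and define $q_{A'}$ likewise. We obtain
$$
\mathbb E\Big[\int g_Ag_{A'}\,d\rho\ \Big|\ \mathcal C\Big]\le\int q_Aq_{A'}\,d\rho\le\|q_A\|_{L^2(\rho)}\|q_{A'}\|_{L^2(\rho)}.
$$

Suppose $\|q_A\|_{L^2(\rho)}>0$, and let $a=q_A/\|q_A\|_{L^2(\rho)}$. This weight is fixed given $\mathcal C$. The points indexed by $A\setminus A'$ are independent of $\mathcal C$, and $g_A\in\mathcal F-f_*$ vanishes on them. Therefore
$$
\|q_A\|_{L^2(\rho)}=\mathbb E\Big[\int a|g_A|\,d\rho\ \Big|\ \mathcal C\Big]\le W_{|A\setminus A'|}.
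$$
The same argument applies to $A'$, so
$$
\mathbb E\,\mathcal R(\hat f_n)\le\mathbb E\big[W_{|A\setminus A'|}W_{|A'\setminus A|}\big].
$$
Both indices have law $\mathrm{Binomial}(n,1/4)$, and the Cauchy–Schwarz inequality completes the proof. ∎

## C Proof of Theorem 2

**The bound on $\tau_n$.** We use the repetition argument from the theory of type 2 spaces (see James, 1978). The sequence $n\mathfrak R_n$ is subadditive, and it is nondecreasing by Jensen's inequality.

Fix $x_1,\dots,x_n$ and $\|a\|\le1$. By symmetry we may assume $a_i\ge0$. Repeat $x_i$ exactly $n_i=\lceil na_i^2\rceil$ times, which gives at most $2n$ points. If the $s_i$ are independent sums of $n_i$ signs, then
$$
\mathbb E\sup_f\sum_is_if(x_i)\le2n\mathfrak R_n .
$$
The vector $(s_i)$ has the law of $(\varepsilon_i|s_i|)$, and Khintchine's inequality gives $\mathbb E|s_i|\ge\sqrt{n_i/2}\ge a_i\sqrt{n/2}$. By Jensen's inequality and contraction, the left side is at least $\sqrt{n/2}\ \mathbb E\sup_f\sum_i\varepsilon_ia_if(x_i)$. Thus $\tau_n^2\le8n\mathfrak R_n^2$.

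**Part (a).** Fix the sample and put $A=\{i:\varepsilon_i=1\}$. All expectations in this part are over the signs. Define
$$
u_i^+=\mathbb E[f_A(X_i)\mid i\in A],\qquad u_i^-=\mathbb E[f_A(X_i)\mid i\notin A]=\hat f^{-i}(X_i).
$$
Then $u_i^+-u_i^-=2\,\mathbb E[\varepsilon_if_A(X_i)]$. Since $f_A\in\mathcal F$, every unit vector $a$ satisfies
$$
\sum_ia_i(u_i^+-u_i^-)=2\,\mathbb E\sum_i\varepsilon_ia_if_A(X_i)\le2\tau_n .
$$
Hence $\|u^+-u^-\|\le2\tau_n$.

Write $\ell_i^*=\ell(f_*(X_i),Y_i)$. Convexity of the loss and Assumption 1 give
$$
\sum_i\ell(u_i^+,Y_i)\le2\,\mathbb E\sum_{i\in A}\ell(f_A(X_i),Y_i)\le2\,\mathbb E\sum_{i\in A}\ell_i^*=\sum_i\ell_i^* .
$$
Finally, $\sqrt{\ell(u_i^-,Y_i)}\le\sqrt{\ell(u_i^+,Y_i)}+\lambda|u_i^+-u_i^-|$. The triangle inequality in $\mathbb R^n$ proves (a).

**Part (b).** Apply (a) to $n+1$ samples, take $L^2$ norms over the sample, and use exchangeability.

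**Part (c).** Let $I=\{t:n/2<t\le n\}$ and $m=|I|=\lceil n/2\rceil$, so that $\sum_{t\in I}1/t\le1$. Put $\beta=b\log(3/\delta)$ and fix $\eta\in(0,1]$. By convexity, $\xi_t=\ell(\hat f_{t-1}(X_t),Y_t)$ lies in $[0,b]$. We apply Proposition 2 three times, each with failure probability $\delta/3$.

First, the conditional mean of $\xi_t$ given the first $t-1$ samples is $\mathcal L(\hat f_{t-1})$. Using convexity again,
$$
m\mathcal L(\bar f_n)\le\sum_{t\in I}\mathcal L(\hat f_{t-1})\le(1+\eta)\sum_{t\in I}\xi_t+\frac{2\beta}\eta . \tag{2}
$$

Second, let $\mathcal G_t$ be generated by the multiset of the first $t$ samples and by the samples $t+1,\dots,n$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $\xi_t$ is $\mathcal G_{t-1}$-measurable. In reverse time we obtain
$$
\sum_{t\in I}\xi_t\le(1+\eta)\sum_{t\in I}\mathbb E[\xi_t\mid\mathcal G_t]+\frac\beta\eta . \tag{3}
$$
By exchangeability, $\mathbb E[\xi_t\mid\mathcal G_t]$ is the average leave-one-out loss on the first $t$ samples. Squaring (a) and using $\tau_t\le\tau_n$ gives
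$$
\mathbb E[\xi_t\mid\mathcal G_t]\le\frac{1+\eta}t\sum_{i\le t}\ell_i^*+\frac{8\lambda^2\tau_n^2}{\eta t}. \tag{4}
$$

Third, the weights $p_i=\sum_{t\in I,\,t\ge i}1/t$ lie in $[0,1]$ and sum to $m$. Hence
$$
\sum_{t\in I}\frac1t\sum_{i\le t}\ell_i^*=\sum_{i=1}^np_i\ell_i^*\le(1+\eta)m\mathcal L(f_*)+\frac\beta\eta . \tag{5}
$$

Combining (2)–(5), we have
$$
\mathcal L(\bar f_n)\le(1+\eta)^4\mathcal L(f_*)+\frac{32\lambda^2\tau_n^2+12\beta}{\eta m}\le(1+15\eta)\mathcal L(f_*)+\frac r\eta .
$$
The deterministic choice $\eta=\min\{1,\sqrt{r/(15\mathcal L(f_*))}\}$ proves (c). ∎

## D Proof of Theorem 3

The upper bound rests on two estimates for the increments of a neuron.

**Lemma 1.** *Suppose Assumption 3 holds in the Euclidean setting. Let $x_i,x_i'\in\operatorname{supp}\rho$ and $a\in\mathbb R^m$, and put $\Delta^2=\sum_ia_i^2\|x_i-x_i'\|^2$. Then*
$$
\mathbb E\sup_{\|w\|\le1}\Big|\sum_{i=1}^m\varepsilon_ia_i\big(\sigma(w^\top x_i)-\sigma(w^\top x_i')\big)\Big|\le C\min\Big\{\sqrt d\,\Delta,\ \|a\|^{\frac k{k+2}}\Delta^{\frac2{k+2}}\Big\},
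$$
*where $C$ depends only on $k$ and $c_0$.*

*Proof.* We may assume $\Delta>0$.

*First bound.* Put $v_i=a_i(x_i-x_i')$ and $y_i(s)=x_i'+s(x_i-x_i')$. Then
$$
a_i\big(\sigma(w^\top x_i)-\sigma(w^\top x_i')\big)=\int_0^1w^\top v_i\,\mathbf 1\{y_i(s)\in E_w\}\,ds .
$$
It therefore suffices to bound, for each fixed $s$, the Rademacher supremum of
$$
T=\big\{(u^\top v_i\,\mathbf 1\{y_i(s)\in E_w\})_{i\le m}:\ \|u\|\le1,\ w\in\mathbb R^d\big\}.
$$
This set contains zero, and its elements have norm at most $\Delta$. Let $Q=\Delta^{-2}\sum_i\|v_i\|^2\delta_{y_i(s)}$. The elements indexed by $(u,w)$ and $(u',w')$ are at distance at most
$$
\Delta\|u-u'\|+\Delta\,Q(E_w\triangle E_{w'})^{1/2}.
$$
A net of the unit ball and Proposition 1.4 give $\log N(T,t\Delta)\le Cd\log(e/t)$ for $t\le1$. Dudley's bound yields $C\sqrt d\,\Delta$.

*Second bound.* By homogeneity, assume $\|a\|=1$. For an integer $j\ge1$, let $s_j=2(c_0j)^{-1/k}$. We claim that $\operatorname{supp}\rho$ has an $s_j$-net of at most $j$ points. This is trivial if $s_j\ge2$. Otherwise, points of the support at mutual distance greater than $s_j$ are centers of disjoint balls of radius $s_j/2$. Each ball has mass at least $1/j$, so a maximal such set is the required net.

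Now let $Q=\frac12\sum_ia_i^2(\delta_{x_i}+\delta_{x_i'})$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=\int xx^\top dQ$, extended by zeros. Projection onto the span of the net shows that
$$
j\mu_{2j}\le\sum_{i>j}\mu_i\le s_j^2 .
$$
Since also $\mu_1\le1$, we have $\sqrt{\mu_i}\le Ci^{-(k+2)/(2k)}$ for all $i$.

The vector $v(w)=\big(a_i(\sigma(w^\top x_i)-\sigma(w^\top x_i'))\big)_i$ satisfies
$$
v(0)=0,\qquad\|v(w)\|\le\Delta,\qquad\|v(w)-v(w')\|\le2\|\Sigma^{1/2}(w-w')\|.
$$
By Proposition 1.5, the set $\{v(w):\|w\|\le1\}$ has log covering number at most $Ct^{-2k/(k+2)}$ at scale $t$. Dudley's bound gives
$$
C\int_0^\Delta t^{-k/(k+2)}dt\le C\Delta^{2/(k+2)}. \qquad∎
$$

**Upper bound.** By scaling, assume $\|f_*\|_{\mathcal B}=1$ and take $\mathcal F=\mathcal B$. We bound $W_{2m}$ for $m\ge1$. Let $\pi(x)$ be a nearest neighbor of $x$ among $X_1,\dots,X_m$, with ties broken by index. For each $x\in\operatorname{supp}\rho$,
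$$
\mathbb E\|x-\pi(x)\|^2\le\int_0^22s\,e^{-c_0ms^k}ds\le Cm^{-2/k}. \tag{6}
$$

Fix $a\ge0$ with $\|a\|_{L^2(\rho)}\le1$, and write $Dg=g-g\circ\pi$. If $g\in V_{2m}$, then $Dg=g$, and this function vanishes at $X_{m+1},\dots,X_{2m}$. Therefore
$$
\sup_{g\in V_{2m}}\int a|g|\,d\rho\le\sup_{g\in\mathcal B-f_*}\Big(\int a|Dg|\,d\rho-\frac1m\sum_{i=m+1}^{2m}a(X_i)|Dg(X_i)|\Big).
$$
Condition on the first $m$ points, symmetrize, and remove the absolute value by contraction. The term containing $f_*$ then has mean zero. The remaining supremum over $\mathcal B$ reduces to a supremum over signed neurons, so
$$
\mathbb E\sup_{g\in V_{2m}}\int a|g|\,d\rho\le\frac2m\,\mathbb E\sup_{\|w\|\le1}\Big|\sum_{i=m+1}^{2m}\varepsilon_ia(X_i)\big(\sigma(w^\top X_i)-\sigma(w^\top\pi(X_i))\big)\Big| .
$$

Apply Lemma 1 conditionally on all $2m$ points. Since the function $a$ does not depend on the sample, (6) gives
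$$
\mathbb E\sum_{i=m+1}^{2m}a(X_i)^2\le m,\qquad 
\mathbb E\Delta^2=m\int a(x)^2\,\mathbb E\|x-\pi(x)\|^2d\rho(x)\le Cm^{1-2/k}.
$$
By Hölder's inequality,
$$
W_{2m}^2\le C\min\big\{d\,m^{-1-2/k},\ m^{-1-4/(k(k+2))}\big\}.
$$
Since $W_m$ is nonincreasing and at most 2, the same bound holds for $W_m^2$, for every $m\ge0$, with $m+1$ in place of $m$ on the right.

For $M\sim\mathrm{Binomial}(n,1/4)$, Chernoff's bound gives $\mathbb P(M<n/8)\le e^{-n/32}$. Hence $\mathbb E(M+1)^{-p}\le Cn^{-p}$ for $1\le p\le3$. Theorem 1 now proves the upper bound, because
$$
n^{-1-4/(k(k+2))}=n^{2/(k+2)}\,n^{-1-2/k}.
$$

**Lower bound.** Set
$$
J=\big\lfloor\min\{d-1,n^{2/(k+2)}\}^{1/k}\big\rfloor,\qquad m=J^k,\qquad R=\frac1{2J},\qquad h=\frac{n^{-1/k}}4 .
$$
Then $m\ge2^{-k-1}\min\{d,n^{2/(k+2)}\}$ and $h\le R$. Moreover,
$$
mh^2/R^2\le m^{1+2/k}n^{-2/k}\le1. \tag{7}
$$

Divide $[0,1]^k$ into $m$ cubes of side $2R$, with centers $z_1,\dots,z_m$. Let $e_0,\dots,e_m$ be orthonormal in $\mathbb R^d$, and define
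$$
G(z)=\frac1{\sqrt2}\sum_{j=1}^m\Big[(h-\|z-z_j\|)_+\,e_0+(R-\|z-z_j\|)_+\,e_j\Big].
$$
On each cube only one summand is nonzero, so $G$ is 1-Lipschitz there. Since $G$ is continuous, it is 1-Lipschitz on $[0,1]^k$. Also $\|G\|\le R\le1$, so the law of $G(Z)$ belongs to $\mathcal P_{k,d}$.

For $\theta\in\{0,1\}^m$, let
$$
w_\theta=\frac1{\sqrt2}\Big(e_0-\frac hR\sum_{j=1}^m(1-\theta_j)e_j\Big),\qquad f_\theta(x)=\sigma(w_\theta^\top x).
$$
By (7), $\|w_\theta\|\le1$, so $f_\theta\in\mathcal B$. On the $j$-th cube, with $s=\|z-z_j\|$,
$$
w_\theta^\top G(z)=\tfrac12\big[(h-s)_+-(1-\theta_j)(h-sh/R)_+\big].
$$
This is nonpositive when $\theta_j=0$, because $h\le R$. Consequently,
$$
f_\theta(G(z))=\frac12\sum_{j=1}^m\theta_j\,(h-\|z-z_j\|)_+ .
$$

Draw $\theta$ uniformly and write $X_i=G(Z_i)$. The ball of radius $h$ around $z_j$ has volume at most $(2h)^k\le1/(2n)$. With probability at least $1/2$, it contains no $Z_i$. On this event the data are independent of $\theta_j$, so every estimator has expected squared error at least $(h-\|z-z_j\|)^2/16$ at each point $z$ of the ball. Summing over $j$, its average error is at least
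$$
\frac m{32}\int_{\mathbb R^k}(h-\|u\|)_+^2\,du=c_k\,m\,n^{-1-2/k},
$$
where $c_k>0$ depends only on $k$. ∎

**Remark.** Replacing $G(z)$ by $(G(z),z,1)/\sqrt{k+2}$ gives a bi-Lipschitz embedding with a constant coordinate. For $d\ge k+3$, the lower bound therefore also holds for nondegenerate $k$-dimensional surfaces and networks with biases.

## E Proof of Corollary 1

The upper bound follows from Theorem 3 with $d=k+1$.

For the lower bound, fix an odd integer $p\ge\max\{k,3\}$. Let $\psi$ be a smooth function supported in the unit ball of $\mathbb R^p$, with $\psi(0)=1$. The Radon inversion formula in odd dimension (Helgason, 1999, Chapter I) states that
$$
\psi(z)=\int_{S^{p-1}}\phi_\omega(\omega^\top z)\,d\omega,\qquad \phi_\omega(t)=c_p\,\partial_t^{p-1}\int_{\omega^\top y=t}\psi(y)\,dy .
$$
The function $\phi_\omega(t)$ is smooth in $(\omega,t)$ and vanishes for $|t|\ge1$. Integrating by parts twice, we obtain for every $h>0$
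$$
h\psi\Big(\frac{z-z_0}h\Big)=\int_{S^{p-1}}\int_{-1}^1\phi_\omega''(t)\,\sigma\big(\omega^\top(z-z_0)-ht\big)\,dt\,d\omega .
$$

Restrict this identity to $\mathbb R^k\times\{0\}$, let $z_0$ be the center of the cube, and take $h=n^{-1/k}/4$. Each neuron has the form $\sigma(w^\top x)$ with $x=(z,1)/\sqrt{k+1}$ and $\|w\|\le C_k$. Hence a multiple of this bump, by a positive constant depending only on $k$, agrees on $\operatorname{supp}\rho$ with some $f_1\in\mathcal B$.

We have $\|f_1\|_{L^2(\rho)}^2\ge c_kh^{k+2}$. With probability at least $1/2$, the sample misses the bump and cannot distinguish $f_1$ from $0$. Choosing between these two targets at random gives average error at least $c_kh^{k+2}/8$. ∎

## F Proof of Theorem 4

**Upper bounds.** Take $\mathcal F=\mathcal B$ and $\|a\|\le1$, where we may assume $a_i\ge0$. Since $0\in\Omega$, symmetry and contraction give
$$
\mathbb E\sup_{w\in\Omega}\Big|\sum_i\varepsilon_ia_i\sigma(w^\top x_i)\Big|\le2\,\mathbb E\sup_{w\in\Omega}w^\top\sum_i\varepsilon_ia_ix_i\le2\sqrt\kappa .
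$$
In the Euclidean setting, the last step is Jensen's inequality. In the $\ell_1$ setting, it is the bound $\sqrt{2\log(2d)}$ on the expected maximum of $2d$ variables that are 1-sub-Gaussian.

After scaling, $\tau_n^2\le4\kappa\|f_*\|_{\mathcal B}^2$. Apply Theorem 2 with $\lambda=1$, $\mathcal L(f_*)=0$ and $b=4\|f_*\|_{\mathcal B}^2$.

**Lower bound.** We follow the classical argument for classification (Ehrenfeucht et al., 1989). We need nonzero points $x_1,\dots,x_v$ on which $\mathcal B$ realizes every pattern in $\{0,1\}^v$.

In the Euclidean setting, take $v=1$ and any unit vector $x_1$. In the $\ell_1$ setting, take $v=\lfloor\log_2(d+1)\rfloor$ and assign one coordinate to each nonzero pattern. In that coordinate, let $x_j$ equal the $j$-th bit of the pattern. The coordinate neurons and the zero function then realize all patterns. In both settings $v\ge c\kappa$, and all targets vanish at the origin.

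Give each $x_j$ mass $p=1/(2\max\{n,v\})$, put the remaining mass at the origin, and draw the pattern uniformly. Each $x_j$ is unobserved with probability at least $1/2$. The prediction at $x_j$ is therefore wrong by at least $1/2$ with probability at least $1/4$. The number $U\le v$ of such points has $\mathbb EU\ge v/4$, so $\mathbb P(U\ge v/8)\ge1/7$. For some fixed target, the error is thus at least
$$
\frac{vp}{32}=\frac1{64}\min\Big\{1,\frac vn\Big\}
$$
with probability at least $1/7>\delta$.

Next use only $x_1$ and the origin, and give $x_1$ mass $p=\min\{1/2,\log(1/(2\delta))/(4n)\}$. This point is unobserved with probability
$$
(1-p)^n\ge e^{-2pn}\ge\sqrt{2\delta}>2\delta .
$$
For one of its two possible labels, the error is at least $p/4$ with probability greater than $\delta$. The larger of the two lower bounds gives the claim. ∎

## G Proof of Theorem 5

The proof uses coupon collecting, as do lower bounds for proper classifiers (see Bousquet et al., 2020). Let $q=2N$ be the largest even integer with $q\log q\le n$. Then $q\sim n/\log n$ and $qe^{-n/q}\to1$. We assume $N\ge5$.

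Let $d=N+1$, and let $e_0,\dots,e_N$ be an orthonormal basis of $\mathbb R^d$. Define
$$
u_j=e_j-\frac1N\sum_{l=1}^Ne_l+\frac{e_0}{4N},\qquad j=1,\dots,N .
$$
These vectors satisfy $\|u_j\|\le1$ and $\sum_ju_j=e_0/4$. Let $\rho$ be uniform on the $q$ points $\pm u_j$, and let $f_*(x)=\sigma(-e_0^\top x)$. Thus $f_*(u_j)=0$ and $f_*(-u_j)=1/(4N)$.

When $qe^{-n/q}\to1$, the number of unobserved points converges in law to a Poisson variable of mean one (Feller, 1968, Section IV.2). By symmetry, with probability tending to $1/(2e)>1/6$, exactly one point is unobserved and it has the form $+u_i$. We work on this event.

Consider
$$
f_0(x)=\frac14\sigma(e_i^\top x)+\frac1{4N}\sigma\big(-(e_i+4e_0)^\top x\big).
$$
Since $e_i^\top u_j=\mathbf 1\{i=j\}-1/N$ and $(e_i+4e_0)^\top u_j=\mathbf 1\{i=j\}$, this network agrees with $f_*$ at every observed point. Every minimum-norm interpolant $f$ therefore satisfies
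$$
\|f\|_{\mathcal B}\le\|f_0\|_{\mathcal B}\le\frac14+\frac{\sqrt{17}}{4N}\le\frac12 .
$$

Define $\Lambda(g)=\sum_j(g(u_j)-g(-u_j))$. The identity $\sigma(t)-\sigma(-t)=t$ shows that $\Lambda$ maps the neuron with weight $w$ to $w^\top e_0/4$. Hence $|\Lambda(f)|\le1/8$, whereas $\Lambda(f_*)=-1/4$. Since $f$ and $f_*$ agree at all points of the support except $u_i$,
$$
f(u_i)-f_*(u_i)=\Lambda(f)-\Lambda(f_*)\ge\frac18 .
$$
It follows that $\mathcal R(f)\ge1/(64q)\ge\log n/(100n)$ for all sufficiently large $n$. ∎
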